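\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the stochastic maximum principle\\ with dissipative drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of Orrieri's maximum principle for a finite dimensional controlled diffusion with dissipative drift and Lipschitz diffusion coefficient. As in the original theorem, the data are continuous in the control and $C^2$ in the state, with polynomial bounds uniform in the control. The control ranges over a separable metric space and may act on the noise. No variational equation is used. The increment of the cost is written exactly in terms of one explicit function, and the two adjoint equations say that, along the optimal control, this function vanishes to second order. A single moment bound on the perturbed state then gives the result.
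\end{abstract}

\section{Introduction}

The general stochastic maximum principle (SMP), for a control that acts on the noise and ranges over a nonconvex set, is due to Peng \cite{Peng}. His proof expands the perturbed trajectory by means of two variational equations, and then eliminates the variations by duality with two backward stochastic differential equations (BSDEs). A simplification was given by Zhou \cite{Zhou}, and the standard account is \cite[Chapter 3]{YZ}. Variational equations also underlie the extensions to evolution equations \cite{DuMeng} and to McKean--Vlasov equations \cite{SS}, as well as the numerical method of \cite{JiXu}. By the same technique Orrieri \cite{O} proved the SMP for the problem
\begin{gather}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in\R^n,\label{SDE}\\
J(u)=\E\Big[\int_0^T f(t,x(t),u(t))\,dt+h(x(T))\Big]\longrightarrow\min,\label{COST}
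\end{gather}
when $b$ is only dissipative and of polynomial growth in $x$. For an infinite horizon see \cite{OV}.

Another line of work starts from an exact formula for the increment of the cost. In deterministic control this idea goes back to Rozonoer \cite{Roz} and Krotov \cite{Kro}. For diffusions, Mou and Yong \cite{MY} represented the increment through the Hamiltonian and the adjoint processes, and deduced the SMP from a variational formula. Recently Ma, Meng and Tang \cite{MMT}, following Peng \cite{Peng2}, avoided any expansion of the state by applying the It\^o--Wentzell formula to the conditional cost of the optimal control, regarded as a random field. Their result covers jumps. However, their construction of the field uses inverse stochastic flows and assumes that, along the optimal control, the data have bounded derivatives up to order $k+1$ with $k>n/2+5$. This excludes the drifts considered here.

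Our purpose is to prove the main theorem of \cite{O} under its original hypotheses, by an elementary argument of this second kind. Let $(\bar x,\bar u)$ be optimal and let $p,P$ be the adjoint processes. In place of the random field we use the quadratic polynomial $y\mapsto\ip{p(t)}{y}+\frac12\ip{P(t)y}{y}$. If $(x,u)$ is another admissible pair and $\xi=x-\bar x$, the ordinary It\^o formula gives
\[
J(\bar u)-J(u)=\E\int_0^T G(t,\xi(t),u(t))\,dt-\E\rho(\xi(T)),
\]
where $G$ and $\rho$ are explicit and $G(t,0,u)$ is the increment of the Hamiltonian to be maximized. The adjoint equations say precisely that
\[
G(t,y,\bar u(t))=o(|y|^2),\qquad \rho(y)=o(|y|^2).
\]
A spike of length $\eps$ produces a displacement $\xi$ of order $\sqrt\eps$. Hence whatever happens outside the spike contributes $o(\eps)$, by dominated convergence.

In comparison with \cite{O,YZ}, both variational equations disappear, and so does the equation for the tensor square of the first variation. Of the five estimates in \cite[Proposition 4.4]{O} only the first is needed, and the three duality relations become one identity. In comparison with \cite{MMT}, there is no stochastic flow, no backward SPDE and no derivative beyond the second. The works \cite{MY,MMT} are the closest to ours, and we claim no novelty for the use of an exact increment formula. (For \cite{MY} and \cite{Zhou} we rely on the descriptions in \cite{MMT} and \cite{O}, and on the abstract of \cite{MY}.) The brevity here comes from two further choices. First, the remainder is never expanded: it is estimated as one function. Second, the spike is confined to a random set on which the optimal state and the adjoint processes are bounded. The estimate of $\xi$ is then a rescaled copy of the moment bound for the state, and it suffices to bound the error on the spike by the mean value theorem.

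Apart from textbook stochastic calculus, we quote only the existence theorems for SDEs and BSDEs with Lipschitz coefficients. Section 2 lists the hypotheses and constructs the state and the adjoint processes. The theorem is stated in Section 3. Section 4 contains the increment formula and its application to a spike, and Section 5 derives the maximum condition.

\section{Notations and Preliminaries}

Let $W=(W^1,\dots,W^d)$ be a Brownian motion on a complete probability space $(\Omega,\F,\mP)$. Let $(\F_t)$ be its augmented filtration and $\mathcal P$ the progressive $\sigma$-algebra on $\Omega\times[0,T]$. The set $\U[0,T]$ of admissible controls consists of all progressive processes with values in $U$. A pair $(\bar x,\bar u)$ solving \eqref{SDE} is \emph{optimal} if $\bar u$ minimizes $J$ over $\U[0,T]$.

Vectors, matrices and arrays of derivatives carry the Euclidean norm $|\cdot|$. We write $S^n$ for the symmetric $n\times n$ matrices, $\sigma^j$ for the $j$-th column of $\sigma$, $\chi$ for indicator functions and $\|\cdot\|_k$ for the norm of $L^k(\Omega)$. Sums over $j$ run from $1$ to $d$. We use three spaces of progressive processes $Z$:
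\begin{itemize}
\item $L^2_\F$, defined by $\E\int_0^T|Z(t)|^2dt<\infty$;
\item $\cM$, defined by requiring $\int_0^T|Z(t)|^2dt$ to have moments of all orders;
\item $\cS$, defined by requiring $|Z(t)|\le Z^*$ for all $t$, for some random variable $Z^*$ with moments of all orders.
\end{itemize}
Clearly $\cS\subset\cM\subset L^2_\F$. By H\"older's inequality, multiplication by an element of $\cS$ preserves both $\cS$ and $\cM$.

\medskip
\noindent\textsc{Hypotheses.} There are constants $L,r\ge1$ such that the following hold almost surely, for all $t\in[0,T]$, $x,x'\in\R^n$ and $u\in U$.
\begin{itemize}
\item[(H1)] $U$ is a separable metric space.
\item[(H2)] The maps $b,\sigma,f$, with values in $\R^n$, $\R^{n\times d}$, $\R$, are $\mathcal P\otimes\mathcal B(\R^n)\otimes\mathcal B(U)$-measurable, continuous in $u$ and $C^2$ in $x$. The real function $h$ is $\F_T\otimes\mathcal B(\R^n)$-measurable and $C^2$ in $x$.
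\item[(H3)] $\ip{b(t,x,u)-b(t,x',u)}{x-x'}\le L|x-x'|^2$.
\item[(H4)] $|\sigma(t,x,u)-\sigma(t,x',u)|\le L|x-x'|$.
\item[(H5)] $|\varphi|+|D_x\varphi|+|D_x^2\varphi|\le L(1+|x|)^r$ for $\varphi=b,\sigma,f,h$.
\end{itemize}

\noindent\textsc{Remarks.}
\begin{enumerate}
\item These are the hypotheses of \cite{O}, regrouped and with the constants merged. We also allow $f$ and $h$ to be random. After setting the data equal to zero on a null set, we may assume that the hypotheses hold for every $\omega$.
\item Taking $x'=x+sy$ in (H3) and letting $s\to0$ gives
\begin{equation}\label{diss}
\ip{D_xb(t,x,u)y}{y}\le L|y|^2,\qquad y\in\R^n.
\end{equation}
\end{enumerate}

All our estimates for forward equations come from the next lemma, a Lyapunov function argument in the manner of Khasminskii \cite{Kha}.

\begin{lemma}\label{l.moments}
Let $dX=a\,dt+\beta\,dW$ be an It\^o process in $\R^n$ with $X(0)$ deterministic. Suppose that
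\[
\ip{X}{a}\le\lambda(t)(1+|X|^2),\qquad |\beta|^2\le\lambda(t)(1+|X|^2),
\]
where $\lambda\ge0$ is deterministic and $\int_0^T\lambda\,dt\le\Lambda$. Then, for every $k\ge1$, $\|\sup_t|X(t)|\|_k$ is bounded by a constant depending only on $k$, $\Lambda$ and $|X(0)|$.
\end{lemma}

\begin{proof}
Put $\Phi=1+|X|^2$. For an integer $m\ge1$, the drift of $\Phi^m$ is
\[
m\Phi^{m-1}\big(2\ip Xa+|\beta|^2\big)+2m(m-1)\Phi^{m-2}|\beta^TX|^2\le 3m^2\lambda\,\Phi^m .
\]
Thus $\exp(-3m^2\int_0^t\lambda\,ds)\,\Phi(t)^m$ is a positive local supermartingale, and hence a supermartingale. The maximal inequality gives
\[
\mP\big(\sup_t\Phi(t)\ge z\big)\le e^{3m^2\Lambda}\,\Phi(0)^m z^{-m},\qquad z>0.
\]
Choose $m>k$ and integrate against $kz^{k-1}dz$ over $[1,\infty)$.
\end{proof}

\begin{prop}\label{p.state}
Under (H1)--(H5), equation \eqref{SDE} has a unique solution for each $u\in\U[0,T]$, and this solution belongs to $\cS$. In particular $J(u)$ is finite.
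\end{prop}

\begin{proof}
The coefficients are bounded and Lipschitz in $x$ on every ball, uniformly in $(\omega,t,u)$. By It\^o's existence theorem there is a unique solution up to the exit time $\tau_N$ from the ball of radius $N>|x_0|$. Since $\ip{x}{b(t,x,u)}\le L|x|^2+L|x|$ and $|\sigma(t,x,u)|\le L(1+|x|)$, Lemma \ref{l.moments} applies to the stopped solution with $\lambda=2L^2$. The bound does not depend on $N$, so $\mP(\tau_N\le T)\to0$. The solution therefore exists on $[0,T]$, and the lemma applies to it as well.
\end{proof}

From now on $(\bar x,\bar u)$ is a fixed optimal pair. For $q=(q_1,\dots,q_d)$ define the Hamiltonian
\[
H(t,x,u,p,q)=\ip{p}{b(t,x,u)}+\sum_j\ip{q_j}{\sigma^j(t,x,u)}-f(t,x,u).
\]
We abbreviate $\varphi(t,\bar x(t),\bar u(t))$ to $\varphi(t)$ for $b,\sigma,f$ and their derivatives. Likewise $D_xH(t)$ and $D_x^2H(t)$ are evaluated at $(t,\bar x(t),\bar u(t),p(t),q(t))$. The adjoint equations are
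\begin{align}
dp(t)&=-F_1(t)\,dt+\sum_jq_j(t)\,dW^j(t), & p(T)&=-D_xh(\bar x(T)),\label{adj1}\\
dP(t)&=-F_2(t)\,dt+\sum_jQ_j(t)\,dW^j(t), & P(T)&=-D^2_xh(\bar x(T)),\label{adj2}
\end{align}
where
\begin{align*}
F_1(t)&=D_xH(t)=D_xb(t)^Tp(t)+\sum_jD_x\sigma^j(t)^Tq_j(t)-D_xf(t),\\
F_2(t)&=D_xb(t)^TP(t)+P(t)D_xb(t)+\sum_jD_x\sigma^j(t)^TP(t)D_x\sigma^j(t)\\
&\quad+\sum_j\big(D_x\sigma^j(t)^TQ_j(t)+Q_j(t)D_x\sigma^j(t)\big)+D_x^2H(t).
\end{align*}
Both are linear, with an unbounded coefficient that is controlled from one side by \eqref{diss}. Such equations fall under the general theory of \cite{BDHPS}, but the linear case has a short direct proof. We keep track of all moments, because in $D_x^2H(t)$ the process $q$ is multiplied by the unbounded factor $D_x^2\sigma(t)$.

\begin{lemma}\label{l.bsde}
Let $V$ be a Euclidean space. Let $A(t):V\to V$ and $B(t):V^d\to V$ be progressive linear maps with $A\in\cS$. Suppose that $\ip{A(t)y}{y}\le\ell|y|^2$ and $|B(t)z|\le\ell|z|$ for a constant $\ell\ge0$. Let $g\in\cM$, and let $\eta$ be $\F_T$-measurable with moments of all orders. Then
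\[
dY=-(AY+BZ+g)\,dt+\sum_jZ_j\,dW^j,\qquad Y(T)=\eta,
\]
has a unique solution $(Y,Z)\in\cS\times\cM$.
\end{lemma}

\begin{proof}
\emph{A priori bound.} Put $\Theta=|\eta|^2+\int_0^T|g|^2dt$, and consider a solution such that
\begin{equation}\label{class}
\E\sup_t|Y(t)|^2+\E\int_0^T|Z|^2dt<\infty .
\end{equation}
With $c=2\ell+2\ell^2+1$ we have $2\ip{Y}{AY+BZ+g}\le c|Y|^2+\frac12|Z|^2+|g|^2$. Apply It\^o's formula to $e^{ct}|Y(t)|^2$. The stochastic integral is a martingale by \eqref{class}, so with $C_0=2e^{cT}$,
\begin{equation}\label{cond}
|Y(t)|^2+\E\Big[\int_t^T|Z|^2ds\,\Big|\,\F_t\Big]\le C_0\,\E[\Theta\,|\,\F_t].
\end{equation}
We claim that for every integer $k\ge2$,
\begin{equation}\label{apriori}
\Big\|\sup_t|Y(t)|^2\Big\|_k+\Big\|\int_0^T|Z|^2dt\Big\|_k\le(2+k)\,C_0\|\Theta\|_k .
\end{equation}
The first term is at most $2C_0\|\Theta\|_k$ by \eqref{cond} and Doob's inequality. For the second we use the Garsia--Neveu argument \cite[Chapter VI]{DM}. Let $a(t)=N\wedge\int_0^t|Z|^2ds$. This process is adapted and absolutely continuous, and $a(T)-a(t)\le\int_t^T|Z|^2ds$. Conditioning on $\F_t$ under the time integral and using \eqref{cond}, we get
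\[
\E\,a(T)^k=k\,\E\int_0^T\big(a(T)-a(t)\big)\,d\big(a(t)^{k-1}\big)\le kC_0\,\E\big[\Theta\,a(T)^{k-1}\big].
\]
By H\"older's inequality $\|a(T)\|_k\le kC_0\|\Theta\|_k$. Letting $N\to\infty$ proves \eqref{apriori}, and uniqueness follows by linearity.

\emph{Existence.} By the theorem of Pardoux and Peng \cite{PP}, a BSDE has a solution satisfying \eqref{class} if its terminal value is square integrable and its generator is uniformly Lipschitz in $(y,z)$ and belongs to $L^2_\F$ at $(0,0)$. This yields a solution $(Y^m,Z^m)$ of the equation in which $A$ is replaced by $A^m=A\chi_{\{|A|\le m\}}$. Since $\ip{A^my}{y}\le\ell|y|^2$, the bound \eqref{apriori} holds for all these solutions.

For $m'>m$, the difference $(Y^{m'}-Y^m,Z^{m'}-Z^m)$ solves the equation with coefficients $A^{m'},B$, terminal value $0$ and source $(A^{m'}-A^m)Y^m$. This source is bounded by $|A|^2|Y^m|/m$. By \eqref{apriori} and H\"older's inequality, the left side of \eqref{apriori} for the difference is $O(m^{-2})$, for every $k$. Thus $(Y^m,Z^m)$ converges to a pair $(Y,Z)\in\cS\times\cM$. Since $|A^mY^m-AY|\le|A||Y^m-Y|+|A|^2|Y|/m$, we may pass to the limit in the equation.
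\end{proof}

\begin{prop}\label{p.adjoint}
Under (H1)--(H5), equations \eqref{adj1} and \eqref{adj2} have unique solutions $(p,q)$ and $(P,Q)$ in $\cS\times\cM$, with values in $\R^n\times(\R^n)^d$ and $S^n\times(S^n)^d$ respectively. Moreover $F_1,F_2\in\cM$.
\end{prop}

\begin{proof}
By (H5) and Proposition \ref{p.state}, the derivatives of $b,\sigma,f$ along $(\bar x,\bar u)$ belong to $\cS$, and both terminal values have all moments. By (H4), $D_x\sigma$ is bounded. In view of \eqref{diss}, Lemma \ref{l.bsde} with $V=\R^n$ solves \eqref{adj1}. It follows that $F_1$ and $D_x^2H$ belong to $\cM$.

For \eqref{adj2} take $V=S^n$ and $g=D_x^2H$. The only unbounded part of the linear map in $F_2$ is $M\mapsto D_xb(t)^TM+MD_xb(t)$. If $M\in S^n$ has columns $M_i$, then by \eqref{diss}
\[
\ip{D_xb(t)^TM+MD_xb(t)}{M}=2\sum_{i=1}^n\ip{D_xb(t)M_i}{M_i}\le2L|M|^2 .
\]
So Lemma \ref{l.bsde} applies again, and then $F_2\in\cM$.
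\end{proof}

\section{Statement of the Theorem}

The following is Theorem 3.1 of \cite{O}.

\begin{thm}\label{t.SMP}
Assume (H1)--(H5), and let $(\bar x,\bar u)$ be an optimal pair for \eqref{SDE}--\eqref{COST}. Then \eqref{adj1} and \eqref{adj2} have solutions $(p,q)$ and $(P,Q)$ in $L^2_\F\times L^2_\F$, with $P$ and the $Q_j$ symmetric, such that
\[
\cH(t,\bar x(t),\bar u(t))=\max_{u\in U}\cH(t,\bar x(t),u)\qquad d\mP\times dt\text{-a.e.}
\]
Here, with $\sigma(t)=\sigma(t,\bar x(t),\bar u(t))$,
\begin{align*}
\cH(t,x,u)&=H(t,x,u,p(t),q(t))-\tfrac12\Tr\big[\sigma(t)^TP(t)\sigma(t)\big]\\
&\quad+\tfrac12\Tr\big[(\sigma(t,x,u)-\sigma(t))^TP(t)(\sigma(t,x,u)-\sigma(t))\big].
\end{align*}
\end{thm}

Equation \eqref{adj2} is the usual second adjoint equation of \cite{Peng,YZ}. In equation (12) of the arXiv version of \cite{O}, the bracket after the minus sign closes after the first two terms of $F_2$. The next example shows that this must be read as a misprint.

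\begin{ex}
Take $n=d=1$, $U=\{0,1\}$, $x_0=0$, $b=h=0$, $\sigma=u$ and $f=x^2$. Then $\bar u=0$ is optimal, $\bar x=p=q=0$ and $D_x^2H=-2$. The maximum condition reads $P(t)\le0$. Equation \eqref{adj2} gives $P(t)=-2(T-t)$, while the misplaced bracket would give $P(t)=2(T-t)$.
\end{ex}

\section{Spike Variation Technique}

We begin with an identity that holds for every control. For $y\in\R^n$, $u\in U$ and $\varphi=b,\sigma,f$, put
\[
\Delta\varphi=\varphi(t,\bar x(t)+y,u)-\varphi(t,\bar x(t),\bar u(t)),
\]
and let $\Delta H=\ip{p}{\Delta b}+\sum_j\ip{q_j}{\Delta\sigma^j}-\Delta f$. Omitting the time argument of the processes, define
\begin{equation}\label{G}
\begin{split}
G(t,y,u)&=\Delta H+\ip{Py}{\Delta b}+\sum_j\ip{Q_jy}{\Delta\sigma^j}+\tfrac12\sum_j\ip{P\Delta\sigma^j}{\Delta\sigma^j}\\
&\quad-\ip{F_1}{y}-\tfrac12\ip{F_2y}{y}
\end{split}
\end{equation}
and
\[
\rho(y)=h(\bar x(T)+y)-h(\bar x(T))+\ip{p(T)}{y}+\tfrac12\ip{P(T)y}{y}.
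\]
Hypotheses (H1)--(H5) are in force throughout this section.

\begin{lemma}\label{l.identity}
Let $u\in\U[0,T]$, let $x$ be its trajectory and put $\xi=x-\bar x$. Then
\begin{equation}\label{identity}
J(\bar u)-J(u)=\E\int_0^TG(t,\xi(t),u(t))\,dt-\E\rho(\xi(T)).
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $G$ and the increments at $(t,\xi(t),u(t))$. Then $d\xi=\Delta b\,dt+\sum_j\Delta\sigma^jdW^j$ and $\xi(0)=0$. It\^o's formula for $\Psi=\ip p\xi+\frac12\ip{P\xi}\xi$ gives
\[
d\Psi=(G+\Delta f)\,dt+\sum_j\Big(\ip{q_j+\tfrac12Q_j\xi}{\xi}+\ip{p+P\xi}{\Delta\sigma^j}\Big)dW^j .
\]
All the integrands belong to $\cM$ by Propositions \ref{p.state} and \ref{p.adjoint}. Hence $\E\Psi(T)=\E\int_0^T(G+\Delta f)\,dt$. Now substitute $\Psi(T)=\rho(\xi(T))-h(x(T))+h(\bar x(T))$.
\end{proof}

The next lemma holds pointwise in $(\omega,t)$. Its part (ii) is the reason for the form of the adjoint equations. Set $w(y)=|y|^2(1+|y|)^{2r}$.

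\begin{lemma}\label{l.G}
The functions $G$ and $\rho$ have the following properties.
\begin{itemize}
\item[(i)] $G(t,0,u)=\cH(t,\bar x(t),u)-\cH(t,\bar x(t),\bar u(t))$.
\item[(ii)] $G(t,y,\bar u(t))=o(|y|^2)$ and $\rho(y)=o(|y|^2)$ as $y\to0$.
\item[(iii)] There are a process $K\in L^2_\F$ with $K\ge|\bar x|$, and a random variable $K'\in L^2(\Omega)$, such that for all $y$ and $u$
\begin{gather}
|G(t,y,u)-G(t,0,u)|\le K(t)\,|y|(1+|y|)^{2r},\label{first}\\
|G(t,y,\bar u(t))|\le K(t)\,w(y),\qquad|\rho(y)|\le K'w(y).\label{second}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $y=0$ in \eqref{G}.

(ii) For $u=\bar u(t)$, Taylor's formula gives
\begin{gather*}
\Delta b=D_xb(t)y+o(|y|),\qquad\Delta\sigma^j=D_x\sigma^j(t)y+o(|y|),\\
\Delta H=\ip{D_xH(t)}{y}+\tfrac12\ip{D_x^2H(t)y}{y}+o(|y|^2).
\end{gather*}
By the definitions of $F_1$ and $F_2$, the first line of \eqref{G} therefore equals $\ip{F_1}{y}+\frac12\ip{F_2y}{y}+o(|y|^2)$. By the terminal conditions, $\rho$ is the second order Taylor remainder of $h$ at $\bar x(T)$.

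(iii) The function $G$ is a polynomial of degree two in $(y,\Delta b,\Delta\sigma,\Delta f)$. By (H5), each of these four arguments and its first two derivatives in $y$ are bounded by a constant times $(1+|\bar x(t)|)^r(1+|y|)^r$. Hence $|D_yG|+|D_y^2G|\le K(t)(1+|y|)^{2r}$, where, for a suitable constant $C\ge1$,
\[
K=C(1+|\bar x|)^{2r}\big(1+|p|+|q|+|P|+|Q|+|F_1|+|F_2|\big)\in\cM .
\]
Likewise $|D^2\rho(y)|\le K'(1+|y|)^{2r}$ with $K'=2L(1+|\bar x(T)|)^r$. The mean value theorem gives \eqref{first}. By (ii), $G(t,\cdot,\bar u(t))$ and $\rho$ vanish at $0$ together with their gradients, so Taylor's formula gives \eqref{second}.
\end{proof}

We now define the spike. Fix $v\in U$ and $N\ge1$, and let $\eps$ run through those numbers $2^{-m}T$, $m=1,2,\dots$, that do not exceed $1$. For each $\eps$ take an interval $I_\eps\subset[0,T]$ of length $\eps$ and a progressive set
\begin{equation}\label{spike}
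E_\eps\subset(\Omega\times I_\eps)\cap\{K\le N\}.
\end{equation}
Let $u^\eps$ be the admissible control equal to $v$ on $E_\eps$ and to $\bar u$ elsewhere. Let $x^\eps$ be its trajectory and put $\xi^\eps=x^\eps-\bar x$. Constants below may depend on $N$, but not on $\eps$.

\begin{lemma}\label{l.xi}
For every $k\ge1$ we have $\|\sup_t|\xi^\eps(t)|\|_k\le C_k\sqrt\eps$. Moreover $\sup_t|\xi^\eps(t)|\to0$ almost surely.
\end{lemma}

\begin{proof}
For $\varphi=b,\sigma$, split the coefficients of $\xi^\eps$ as
\[
\Delta\varphi=\big[\varphi(t,x^\eps,u^\eps)-\varphi(t,\bar x,u^\eps)\big]+\big[\varphi(t,\bar x,u^\eps)-\varphi(t,\bar x,\bar u)\big].
\]
Since $|\bar x|\le N$ on $E_\eps$, the second bracket is bounded by $M\chi_{I_\eps}$, with $M=2L(1+N)^r$. Applying (H3) and (H4) to the first bracket, we obtain
\[
\ip{\xi^\eps}{\Delta b}\le(L+1)|\xi^\eps|^2+M^2\chi_{I_\eps},\qquad
|\Delta\sigma|^2\le2L^2|\xi^\eps|^2+2M^2\chi_{I_\eps}.
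\]
Dividing by $\eps$, we see that $X=\xi^\eps/\sqrt\eps$ satisfies the assumptions of Lemma \ref{l.moments} with $X(0)=0$ and $\lambda=2L^2+2M^2\eps^{-1}\chi_{I_\eps}$. The integral of $\lambda$ is $2L^2T+2M^2$, which does not depend on $\eps$. This proves the first claim. The second follows because $\sum_\eps\E\sup_t|\xi^\eps(t)|^2\le C\sum_\eps\eps<\infty$.
\end{proof}

\begin{prop}\label{p.cost}
For any progressive sets $E_\eps$ satisfying \eqref{spike}, as $\eps=2^{-m}T\to0$,
\[
J(\bar u)-J(u^\eps)=\E\int_0^T\chi_{E_\eps}G(t,0,v)\,dt+o(\eps).
\]
\end{prop}

\begin{proof}
By \eqref{identity}, the error is at most
\[
\E\int_0^T\chi_{E_\eps}\big|G(t,\xi^\eps,v)-G(t,0,v)\big|\,dt+\E\int_0^T|G(t,\xi^\eps,\bar u)|\,dt+\E|\rho(\xi^\eps(T))|.
\]
By \eqref{first}, \eqref{spike} and Lemma \ref{l.xi}, the first term is at most
\[
N\eps\,\E\sup_t\big[|\xi^\eps|(1+|\xi^\eps|)^{2r}\big]\le C\eps^{3/2}.
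\]
Lemma \ref{l.xi} also gives $\|\sup_tw(\xi^\eps(t))\|_2\le C\eps$. By the Cauchy--Schwarz inequality, the sum of the other two terms is therefore at most
\[
C\eps\,\bigg(\E\int_0^T\Big|\frac{G(t,\xi^\eps,\bar u)}{w(\xi^\eps)}\Big|^2dt\bigg)^{1/2}+C\eps\,\Big\|\frac{\rho(\xi^\eps(T))}{w(\xi^\eps(T))}\Big\|_2,
\]
with the convention $0/0=0$. The two quotients tend to $0$ almost everywhere, by Lemmas \ref{l.G}(ii) and \ref{l.xi}. By \eqref{second} they are dominated by $K$ and $K'$, which are square integrable. Dominated convergence shows that the last display is $o(\eps)$.
\end{proof}

\section{Proof of Theorem \ref{t.SMP}}

It remains to place the spike where the maximum condition would fail. We select the interval by the pigeonhole principle, as is done in the method of successive approximations \cite[Lemma 3.2]{JiXu}. No Lebesgue points or measurable selections are needed.

\begin{proof}[Proof of Theorem \ref{t.SMP}]
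Take the adjoint processes given by Proposition \ref{p.adjoint}. Fix $v\in U$ and an integer $N\ge1$, and set
\[
\Gamma=\{(\omega,t):\ G(t,0,v)>0,\ K(t)\le N\},\qquad\gamma=\E\int_0^T\chi_\Gamma\,G(t,0,v)\,dt .
\]
The set $\Gamma$ is progressive, and $0\le\gamma<\infty$ because $G(\cdot,0,v)\in\cM$. Divide $[0,T]$ into $2^m$ intervals of length $\eps=2^{-m}T$. At least one of them, which we call $I_\eps$, contributes $\gamma\eps/T$ or more to $\gamma$. Put $E_\eps=\Gamma\cap(\Omega\times I_\eps)$. The optimality of $\bar u$ and Proposition \ref{p.cost} give
\[
0\ge J(\bar u)-J(u^\eps)\ge\frac{\gamma\eps}{T}+o(\eps).
\]
Hence $\gamma=0$, so $\Gamma$ is a $d\mP\times dt$-null set.

Now let $N$ range over the positive integers and $v$ over a countable dense subset of $U$. Outside a single null set, $G(t,0,v)\le0$ for every $v$ in that subset. By continuity in $v$, the inequality holds there for every $v\in U$. Equality holds at $v=\bar u(t)$, and by Lemma \ref{l.G}(i) this is the maximum condition.
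\end{proof}

\end{document}
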